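# Reduced Strategy Spaces with Volatility of Maximal Order: A Limit to Crowd-Anticrowd Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a crowded Minority Game with $N$ agents, memory $m$ and two strategies per agent, Crowd-Anticrowd theory gives $N^2/(3\cdot 2^m)$ as an upper estimate of the variance of the excess demand. We show that no bound of smaller order than $N^2$ holds for all Reduced Strategy Spaces. For every sufficiently large $m$ we construct such a space in which the game, with real histories, zero initial scores and a flat or random strategy allocation, can lock onto a de Bruijn cycle. All histories are then visited equally often, yet the standard deviation is at least $N/20$. For $N\gg 2^m\ln T$, locking lasts $T$ steps with probability close to $1/8$, from a fixed positive fraction of the initial histories. The spaces are specially built: we make no such claim for the usual Sylvester space or for the full space.

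## 1 Introduction

A population competing for a limited resource can fluctuate far more than a population of coin-tossers, because agents who see the same information tend to act together. The standard settings for studying this effect are Arthur's El Farol Problem [1] and its binary version, the Minority Game [2]. Challet and Zhang [3] found numerically that the fluctuations change little when strategies are drawn from a small set whose members are pairwise uncorrelated or anticorrelated. Such a set is called a Reduced Strategy Space (RSS).

The Crowd-Anticrowd theory, as presented by Johnson, Choe, Gourley, Jarrett and Hui [4] (see also [5]), builds on this pairwise structure. Suppose that the $P=2^m$ histories occur equally often, and that pairs of strategies are spread evenly over the $N$ agents. The theory then gives

$$\sigma_{\rm CA}^2=\frac{N^2}{3P}\Big(1-\frac1{4P^2}\Big)\tag{1}$$

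for the variance of the excess demand. Tied scores reduce the imbalance between crowds and anticrowds, so Ref. [4] regards Equation (1) as an overestimate. The derivation does not specify which RSS is used. It also treats the current history as uncorrelated with the current crowd sizes. How large an error can this step produce?

Cavagna [6] observed that replacing real histories by random ones hardly affects the variance, and Challet and Marsili [7] restricted that conclusion to the symmetric phase. The closest work to our question is that of Ho, Man, Chow and Chau [8], whose simulations show that real histories raise the variance in very crowded games. Jefferies, Hart and Johnson [9] described the crowded dynamics by Eulerian trails of period $2P$, along which the outcomes following a given history alternate. Acosta, Caridi, Guala and Marenco [10] proved a strict form of this period-two behavior for the population containing every possible agent. Differences between the reduced and full spaces have been seen numerically in a modified game [11]. We know of no earlier example in which the variance remains of order $N^2$ as $m$ grows, with a flat allocation and equally visited histories.

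In this paper we construct such examples for all sufficiently large $m$, keeping the standard rules and zero initial scores. Given any de Bruijn cycle, we build an RSS in which the crowded game follows that cycle with probability close to $1/8$, from a fixed positive fraction of initial histories. On these runs $\sigma\ge N/20$. Since the excess demand never exceeds $N$, Equation (1) fails by a factor of the largest possible order, $2^m$. The cycle lasts for a time exponential in $N/P$ if agents break ties by coin-tossing, and for ever if they break ties by a fixed preference. In the latter case, a second choice of RSS needs only of order $m$ agents, provided the initial history is suitably chosen. The precise statement is the Theorem at the end of Section 4.

The mechanism is related to the fact that a random walk with pairwise independent steps need not spread out, as shown by Janson [12] and by Benjamini, Kozma and Romik [13]. Here the walks are the strategy scores. The additional difficulty is that we cannot prescribe their steps, since the agents must generate them through the minority rule.

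## 2 Minority Games in a Reduced Strategy Space

At each timestep $t=0,1,\dots$, each of $N$ agents chooses an action $\pm1$. The sum of these actions is the excess demand $D[t]$. The winning action is $-\operatorname{sgn}D[t]$, with a fair coin deciding if $D[t]=0$. The history $\mu$ is the string of the last $m$ winning actions, and a strategy $a$ assigns an action $a^\mu$ to each history. A strategy's score starts at zero. It rises by one whenever the strategy recommends the winning action, and falls by one otherwise.

As in Ref. [4], an RSS is a set of $2P$ strategies, any two of which are uncorrelated or anticorrelated. Thus it has the form $\{\pm a_1,\dots,\pm a_P\}$, where the $a_R$ are the rows of a Hadamard matrix, i.e. a square $\pm1$ matrix with orthogonal rows and hence orthogonal columns. We write $\overline R$ for the opposite of $R$. The usual choice [3] is the Sylvester matrix, with entries $(-1)^{x\cdot y}$ for binary vectors $x,y$.

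Each agent holds an ordered pair of strategies and plays the one with the higher score. We allow two allocations:

- **Flat.** Each of the $(2P)^2$ ordered pairs is held by the same number of agents. Here $N$ is a multiple of $(2P)^2$.
- **Random.** All $2N$ strategies are drawn independently and uniformly from the RSS.

We also allow two rules for tied scores. Under the *coin rule*, the agent tosses a fresh fair coin. Under the *preference rule*, the agent plays the first strategy of the pair.

For a run of length $T$, the variance is
$$\sigma_T^2=\frac1T\sum_{t<T}D[t]^2-\Big(\frac1T\sum_{t<T}D[t]\Big)^2 .$$

## 3 Crowd-Anticrowd Formalism along a Cycle

Fix a timestep, with scores $S_R=-S_{\overline R}$. Let $p(z)$ be the fraction of the $2P$ strategies having score $z$, and put

$$\phi(z)=\sum_{z'}p(z')\operatorname{sgn}(z-z').\tag{2}$$

The distribution $p$ is symmetric, so $\phi$ is odd, nondecreasing and bounded by one. Strategy $R$ is chosen against a uniformly drawn partner, with ties shared equally, with probability $(1+\phi(S_R))/2$. For fixed scores, either allocation and either tie rule, the mean crowd size and mean demand are therefore

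$$\overline{n_R}=\frac N{2P}\big(1+\phi(S_R)\big),\qquad \overline D(\mu)=\frac NP\sum_{R=1}^Pa_R^\mu\,\phi(S_R).\tag{3}$$

If we average over histories *while holding the scores fixed*, orthogonality gives

$$\frac1P\sum_\mu\overline D(\mu)^2=\sum_{R=1}^P\big(\overline{n_R}-\overline{n_{\overline R}}\big)^2=\frac{N^2}{3P}\Big(1-\sum_zp(z)^3\Big)\le\sigma_{\rm CA}^2.\tag{4}$$

For the second equality, divide $[-1,1]$ into consecutive intervals of lengths $2p(z)$. Their midpoints are the numbers $\phi(z)$, and the variance within such an interval is $p(z)^2/3$. The inequality holds because every nonzero $p(z)$ is at least $1/(2P)$.

Equation (4) is the Crowd-Anticrowd bound, with ties included. In a real run, however, each set of scores meets only one history. We will arrange that this history carries a fixed fraction of the whole sum over $\mu$.

Let $(b_t)$ be a de Bruijn cycle of order $m$. This is a $\pm1$ sequence of period $P$ whose windows $\mu_t=(b_{t-m},\dots,b_{t-1})$ run through every history once per period. Take a Hadamard matrix of order $P$, and regard its rows $h$ as $P$-periodic functions of $t$. The strategies

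$$a_h^{\mu_t}=b_t\,h(t)\tag{5}$$

and their opposites form an RSS. Suppose that the game starts from history $\mu_s$ and that its first $t$ winning actions are $b_s,\dots,b_{s+t-1}$. Then $a_h$ has score

$$S_h[t]=h(s)+\dots+h(s+t-1).\tag{6}$$

With $\phi$ computed from these scores, Equation (3) becomes

$$\overline D[t]=-Nb_{s+t}f[t],\qquad f[t]=-\frac1P\sum_hh(s+t)\,\phi\big(S_h[t]\big).\tag{7}$$

We call $f[t]$ the *drive*. A positive drive makes the next winning action tend to be $b_{s+t}$, and a large drive produces a large demand.

Equations (6) and (7) define $f[t]$ for all $t$ in terms of the matrix and $s$ alone. Our task is to find a matrix whose drive is positive for every $t\ge3$, and exceeds a fixed constant at almost all timesteps.

## 4 Implementation of the Cycle

Throughout this section $m$ is large, and
$$\gamma=2^{-12},\qquad M=\gamma P .$$
We also fix a power of four $q$ with $4\le q\le M/16$. It will control the number of initial histories from which the cycle can be entered.

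The matrix has three kinds of row. *Fast* rows lose each point they gain on the following step, so the crowds which follow them are repeatedly in the majority. Their partners, the *slow* rows, have scores which spread out and have little effect on the drive. A few *anchor* rows carry the game across the timesteps at which these two effects cancel.

### Fast and slow rows

For each level $l=1,\dots,12$, put $Q_l=P/2^{l+1}$. Take the Sylvester matrix of order $Q_l$, permute its columns uniformly at random, and multiply them by independent fair signs. Extend each row $g$ to all integers by $g(j+Q_l)=-g(j)$. Each $g$ gives two rows of our matrix:

$$h_{\rm slow}(t)=g(j),\qquad h_{\rm fast}(t)=(-1)^tg(j),\qquad j=\begin{cases}\lfloor t/2\rfloor,&l=1,\\ \lceil t/2\rceil,&l\ge2.\end{cases}\tag{8}$$

This gives $P-M$ rows. The remaining $M$ rows are the anchors. They are the rows of a Hadamard matrix of order $M$, specified below, repeated with period $M$.

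These $P$ rows are orthogonal. A shift of $t$ by $P/2^l$ reverses every row of level $l$, and fixes the anchors and all rows of higher levels. Rows from different families are therefore orthogonal. Within a level, two rows of the same kind inherit orthogonality from the $g$'s. The product of a fast row and a slow row of the same level cancels over each pair of timesteps sharing a value of $j$.

### Anchor rows

Start from the Sylvester matrix of order 16, and reverse the five columns $y$ of Hamming weight at most one. Rows $x$ of weight $0,1,2,3,4$ then have sums $6,-6,-2,2,6$. Their entries in column $y=1111$ are $+,-,+,-,+$. Reverse the rows with negative sum, and move column $1111$ to the front. The resulting Hadamard matrix $U$ has

- six rows with sum 6 and first entry $+1$;
- ten rows with sum 2 and first entry $-1$.

Thus every row gains points overall, although most rows lose on the first column.

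Let $W$ be the Kronecker power, of order $q$, of the $4\times4$ matrix with $-1$ on the diagonal and $+1$ elsewhere. It is a Hadamard matrix whose row and column sums all equal $\sqrt q$. The entrywise product of any three of its columns is a column up to sign, since this holds for the $4\times4$ factor.

Put $B_0=U\otimes W$. Let $d=M/(16q)$, and let $B_1,\dots,B_{d-1}$ be Sylvester matrices of order $16q$. With $H$ the Sylvester matrix of order $d$, the anchor matrix consists of the blocks $H_{ij}B_j$, for $0\le i,j<d$. This is a standard construction (see [14]). It gives a Hadamard matrix because $\sum_jH_{ij}H_{i'j}B_jB_j^T=M\delta_{ii'}I$.

Call the first row of each block-row *exceptional*. These rows form a fraction $1/(16q)$ of the anchors. Every other anchor has the same sum $r$ as its row of $B_0$, namely $2\sqrt q$ or $6\sqrt q$. For an exceptional row this sum is shifted by $-16q$ or by $16q(d-1)$. In all cases $|r|\ge2\sqrt q$.

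We call $s$ a *candidate start* if its residue modulo $M$ belongs to $\{0,2,\dots,q-4\}$. There are $2^{12}(q/2-1)\ge2q$ candidates modulo $P$.

### The drive, level by level

Fix a candidate $s$. In each level, relabel $g(s/2+j)$ as $g(j)$. This leaves the distribution of the random matrices unchanged, and makes Equation (8) valid with $t$ measured from the start of the run.

Write $\langle\cdot\rangle_l$ for the average over the rows $g$ of level $l$. Define

$$Z_j=2\sum_{i=0}^{j-1}g(i)\quad(l=1),\qquad Z_j=2\sum_{i=0}^{j-1}g(i)-g(0)\quad(l\ge2),\qquad Y_j=g(j)Z_j .$$

These have period $2Q_l$ in $j$. Summing Equation (8) gives the following scores.

| Level | Timestep | Slow score | Fast score |
|---|---|---|---|
| $l=1$ | $2j$ | $Z_j$ | $0$ |
| $l=1$ | $2j+1$ | $Z_j+g(j)$ | $g(j)$ |
| $l\ge2$ | $2j-1$ | $Z_j$ | $g(0)$ |
| $l\ge2$ | $2j$ | $Z_j+g(j)$ | $g(0)-g(j)$ |

Split $\phi(y+1)=\psi(y)+\kappa(y)$, where
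$$\psi(y)=\tfrac12[\phi(y+1)+\phi(y-1)],\qquad\kappa(y)=\tfrac12[\phi(y+1)-\phi(y-1)].$$
Then $\psi$ is odd, nondecreasing and bounded by one, while $\kappa$ is even. All scores have the parity of $t$. Hence for $y$ of the opposite parity,

$$\kappa(y)=\tfrac12\,[p(y-1)+p(y+1)].\tag{9}$$

Put $w_l=2^{-l-1}$ and $\rho_l=\langle g(0)g(j)\rangle_l$. Equation (7) now reads

$$f=\sum_{l=1}^{12}w_lf_l+\gamma f_*,\tag{10}$$

where $f_*$ is the average of $-h(s+t)\phi(S_h[t])$ over the anchors, so that $|f_*|\le1$. From the table and the oddness of $\phi$,

$$\begin{aligned}
f_1&=-\langle\phi(Y_j)\rangle_1, &&t=2j,\\
f_1&=\kappa(0)-\langle\kappa(Y_j)\rangle_1-\langle\psi(Y_j)\rangle_1, &&t=2j+1,\\
f_l&=\rho_l\,\phi(1)-\langle\phi(Y_j)\rangle_l, &&t=2j-1,\ l\ge2,\\
f_l&=(1-\rho_l)\kappa(1)-\langle\kappa(Y_j)\rangle_l-\langle\psi(Y_j)\rangle_l, &&t=2j,\ l\ge2 .
\end{aligned}\tag{11}$$

Orthogonality of columns gives $\rho_l=1$ if $j\equiv0$ and $\rho_l=-1$ if $j\equiv Q_l$ modulo $2Q_l$, with $\rho_l=0$ otherwise. The levels $l\ge2$ share the same $j$. If one of them has $\rho_l=-1$, then all higher ones have $\rho=1$ and all lower ones have $\rho=0$. Therefore

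$$\sum_{l\ge2}w_l\rho_l\ge-w_{12}=-\gamma/2 .\tag{12}$$

### Control of the slow rows

**Lemma 1.** *There is an absolute constant $k_0$ such that, for all large $m$, the following hold with probability at least $3/4$, simultaneously for every level $l$ and every $j$. Here $k$ is the distance from $j$ to the nearest multiple of $2Q_l$.*

*(a) $\langle\chi(Y_j)\rangle_l\le\gamma$ for every odd nondecreasing $\chi:\mathbb Z\to[-1,1]$.*

*(b) At least a quarter of the rows have $|Y_j|\ge3$. The exceptions are $j\equiv0,\pm1$ for $l=1$, and $j\equiv0,1$ for $l\ge2$, modulo $2Q_l$.*

*(c) If $k\ge k_0$, no value of $Y_j$ is taken by more than a fraction $\gamma$ of the rows.*

*Proof.* If $j\equiv k$, then $\sum_{i=0}^{j-1}g(i)$ reduces to $g(0)+\dots+g(k-1)$. If $j\equiv-k$ with $k<Q_l$, it reduces to $-g(-k)-\dots-g(-1)$. So $Z_j=\sum_i\lambda_ig(i)$ involves $k$ or $k+1$ distinct columns, with $|\lambda_i|\in\{1,2\}$. In particular the Euclidean norm satisfies $\|\lambda\|\ge\sqrt k$.

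First consider large $k$. We use Talagrand's inequality [15]: if $F:\mathbb R^n\to\mathbb R$ is convex with Lipschitz constant $\ell$, and is evaluated at independent fair signs, then
$$\Pr(|F-\mathbb EF|\ge x)\le C_1e^{-c_1x^2/\ell^2},$$
with absolute constants $C_1,c_1>0$.

Condition on the column permutation and on the random sign of column $j$. For real $\theta$, the quantity
$$F_\theta=\big\langle\,(Y_j/\|\lambda\|-\theta)_+\big\rangle_l$$
is a convex function of the remaining signs. By the Cauchy–Schwarz inequality and orthogonality of columns, its Lipschitz constant is at most $2/\sqrt k$. Put $\omega=k^{-1/5}$. Outside an event of probability $O(k^{2/5}e^{-c_1k^{1/5}/4})$, we have $|F_\theta-\mathbb EF_\theta|\le\omega^2$ for all multiples $\theta$ of $\omega$ with $|\theta|\le2/\omega$.

For each fixed row, $Y_j$ is a sum of independent symmetric terms and at most one constant term, all of size one or two. By the Berry–Esseen theorem, the distribution function of $Y_j/\|\lambda\|$ is within $O(k^{-1/2})$ of the standard normal one.

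Now $(F_\theta-F_{\theta+\omega})/\omega$ lies between the fractions of rows in which $Y_j/\|\lambda\|$ exceeds $\theta+\omega$ and $\theta$. Its expectation is therefore within $O(\omega)$ of the normal tail at $\theta$. Outside the exceptional event, so is its value. By monotonicity, the distribution function of $Y_j/\|\lambda\|$ *over the rows* is then uniformly within $O(\omega)$ of the normal one.

For $k\ge k_0$, with $k_0$ large, this gives (b) and (c). It also gives (a), because $\chi$ is a nonnegative combination, of total weight at most one, of the functions $\mathbf 1_{y\ge n}-\mathbf 1_{y\le-n}$ with $n\ge1$. Each $k$ corresponds to at most two residues $j$ per level. We can therefore choose $k_0$ so that the failure probabilities for $k\ge k_0$ sum to at most $1/8$.

Next consider $k<k_0$. With probability tending to one as $m$ grows, the Sylvester labels of the columns $-k_0,\dots,k_0$ are linearly independent over $\mathbb F_2$ in every level. The entries $g(-k_0),\dots,g(k_0)$ of a uniformly chosen row are then independent fair signs. Consequently $Y_j$ is a symmetric variable plus one of the constants $0,-1,-2$, which gives (a).

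For (b), note that $|Y_j|=|Z_j|$. In level 1, $Z_j$ is twice a sum of at least two independent signs, and such a sum has modulus at most one with probability at most $3/4$. In the other levels, $Z_j$ is one sign plus twice a nonempty sum of further independent signs. Given the first sign, parity leaves only one value of that sum for which $|Z_j|=1$, and this value has probability at most $1/2$. ∎

### All but five timesteps per period

We call a timestep *weak* if $t\equiv0,\,1,\,2,\,P/2$ or $P/2+2$ modulo $P$.

**Lemma 2.** *Assume (a)–(c). Then $f[t]\ge1/1000$ whenever $t$ is not weak. Moreover $f[t]\ge1/19+1/1000$ at all but $B$ timesteps per period, where $B$ is an absolute constant.*

*Proof.* By (a), the terms in Equation (11) containing $\phi(Y_j)$ or $\psi(Y_j)$ lower $f$ by at most $\gamma/2$ in total. The anchors lower it by at most $\gamma$.

*Odd $t$.* Using Equation (12),

$$f\ge\tfrac14\big\langle\kappa(0)-\kappa(Y_j)\big\rangle_1-2\gamma .\tag{13}$$

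The fast rows form a fraction $(1-\gamma)/2$ of all rows, and they all have score $\pm1$. The positive scores have total mass $1/2$. By Equation (9),
$$\kappa(0)=p(1)\ge\frac{1-\gamma}4,\qquad\kappa(\pm2)\le\frac14,\qquad\kappa(y)\le\frac{1+\gamma}8\quad\text{for even }|y|\ge4 .$$
When (b) applies, the average in Equation (13) is thus at least $1/32-\gamma$.

When $j\equiv\pm1$, we have $|Y_j|=2$, with $Y_j=-2$ in at least half of the rows. The corresponding slow rows also have score $\pm1$. They raise the lower bound on $p(1)$ by $1/16$, so the same estimate holds. Hence $f\ge1/128-3\gamma$, unless $t\equiv1$ modulo $P$.

*Even $t$.* If $\rho_l=1$, then $Y_j=-1$ and $f_l=0$. Otherwise $1-\rho_l\ge1$. It follows that

$$f\ge\sum_{l\ge2}w_l\big\langle\kappa(1)-\kappa(Y_j)\big\rangle_l-2\gamma .\tag{14}$$

Counting the fast rows and using Equation (12), we obtain
$$p(0)\ge\frac14+\sum_{l\ge2}w_l\frac{1+\rho_l}2\ge\frac38-\frac\gamma2,\qquad p(0)+2p(2)\ge\frac{1-\gamma}2 .$$
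Therefore
$$\kappa(\pm1)\ge\frac7{32}-\frac\gamma4,\qquad\kappa(y)\le\frac{1-p(0)}4\le\frac5{32}+\frac\gamma8\quad\text{for odd }|y|\ge3 .$$
Every term of the sum in Equation (14) is thus nonnegative. Applying (b) to level 2, where $w_2=1/8$, gives $f\ge1/512-3\gamma>1/1000$, unless $t\equiv0,2$ modulo $P/2$. This proves the first claim.

For the second claim, let $t$ be at distance at least $2k_0+1$ from every multiple of $2M$. This excludes a bounded number of timesteps per period. Property (c) then applies at every level. The values in Equation (9) sum to one, so each average $\langle\kappa(Y_j)\rangle_l$ in Equations (13) and (14) is at most $\gamma$. We obtain $f\ge1/16-3\gamma$ for odd $t$, and $f\ge7/128-3\gamma$ for even $t$. Both bounds exceed $1/19+1/1000$. ∎

### The weak timesteps

**Lemma 3.** *There is an absolute constant $c_0>0$ such that, if $q\le c_0P$, then with probability at least $3/4$ every weak timestep $t\ge3$ has $f[t]\ge\gamma/(80\sqrt q)$.*

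*Proof.* Write $t=\nu P/2+\tau$, with $\nu\ge1$ and $\tau\in\{0,1,2\}$.

In a level $l\ge2$, either $j\equiv0$, or $j\equiv1$ and $Y_j=g(0)g(1)$ is a fair sign. In both cases Equation (11) gives $f_l=0$. If $\nu$ is even, then in level 1 we have $Y_j=0$ for $\tau\le1$ and $Y_j=2g(0)g(1)$ for $\tau=2$, so $f_1=0$ as well. It remains to estimate $f_*$ for all $\nu$, and $f_1$ for odd $\nu$.

*The anchors.* Apart from the anchors and the slow rows of level 1, every row has score at most two in modulus. Hence

$$3/4-\gamma\le\phi(z)\le1\qquad\text{for }z\ge3 .\tag{15}$$

An anchor with row sum $r$ has score $A+\sum_{i<\tau}\xi_i$ and next entry $\xi_\tau$, where $A=2^{11}\nu r$ and $\xi_i=h(s+i)$. Keeping $\phi$ fixed, replace $r$ in each exceptional row by the sum of its row of $B_0$. This changes $f_*$ by at most $2/(16q)$.

Now fix a row of $U$, with first entry $u$. This fixes $A\ge5$. Because $s$ is a candidate, $\xi_0,\xi_1,\xi_2$ are $u$ times the entries in three distinct columns of $W$. Averaging over the rows of $W$ gives
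$$\langle\xi_i\rangle=\frac u{\sqrt q},\qquad\langle\xi_i\xi_{i'}\rangle=0\quad(i\ne i'),\qquad\langle\xi_0\xi_1\xi_2\rangle=\pm\frac u{\sqrt q}.$$
Expanding $\phi$ as a multilinear polynomial in the signs, we find
$$\Big\langle\xi_\tau\,\phi\Big(A+\sum_{i<\tau}\xi_i\Big)\Big\rangle=\frac{u\,\Phi}{\sqrt q}.$$
Here $\Phi=\phi(A)$ for $\tau=0$, and $\Phi=\psi(A)$ for $\tau=1$. For $\tau=2$, it is either $\frac12[\phi(A+2)+\phi(A-2)]$ or $\phi(A)$, according to the sign of the triple product. In every case $3/4-\gamma\le\Phi\le1$, by Equation (15). Ten rows of $U$ have $u=-1$ and six have $u=+1$. Since $q\ge4$,

$$f_*\ge\frac{10(3/4-\gamma)-6}{16\sqrt q}-\frac1{8q}\ge\frac1{40\sqrt q}.\tag{16}$$

*Level 1 for odd $\nu$.* Fix $\tau\in\{0,2\}$, and put $I=\{\tau/2,\dots,Q_1-1\}$. Then $g(j)=-g(\tau/2)$ and $Z_j=Z$, where $Z=2\sum_{i\in I}g(i)$. Hence $f_1=\langle g(\tau/2)\phi(Z)\rangle_1$.

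Split Equation (2) as $\phi=\phi^{(0)}+\phi^{(\nu)}$, where $\phi^{(\nu)}$ is the contribution of the anchor strategies. Both parts are bounded by one.

- The function $\phi^{(0)}$ is the same for all odd $\nu$. It depends on the random matrices only through the distribution of $Z$ over the rows, since the other non-anchor scores have a fixed distribution on $\{0,\pm2\}$.
- The function $\phi^{(\nu)}$ is not random. It vanishes for $|z|<\nu\sqrt q$, because the anchor scores come in opposite pairs and have modulus at least $\nu\sqrt q$.

Permuting the columns indexed by $I$ preserves the distribution of the random matrix, and changes neither $Z$ nor these functions. We may therefore average over which column of $I$ plays the role of $\tau/2$. For $\nu=0$ and for odd $\nu$, Bessel's inequality then gives
$$\mathbb E\,\big\langle g(\tau/2)\,\phi^{(\nu)}(Z)\big\rangle_1^2\le\frac1{|I|}\,\mathbb E\,\big\langle\phi^{(\nu)}(Z)^2\big\rangle_1 .$$
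We have $\sum_\nu\phi^{(\nu)}(Z)^2\le1+|Z|/\sqrt q$. Also $\langle Z^2\rangle_1=4|I|\le P$ and $|I|\ge P/8$. The left-hand sides therefore sum over $\nu$ to at most
$$\frac8P\Big(1+\sqrt{P/q}\Big)\le\frac{16}{\sqrt{Pq}} .$$

By Markov's inequality, the probability that any of these correlations exceeds $\gamma/(40\sqrt q)$ in modulus, for either value of $\tau$, is at most $51200\,\gamma^{-2}\sqrt{q/P}$. This is at most $1/4$ when $c_0$ is small enough. Outside this event, $w_1|f_1|\le\gamma/(80\sqrt q)$ for every odd $\nu$. Equations (10) and (16) complete the proof. ∎

### Volatility of the finite population

We can now return from the drive to the game itself.

**Theorem.** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, take any de Bruijn cycle of order $m$, and let $q$ be a power of four with $4\le q\le cP$. Then there are an RSS and a set of at least $q$ initial histories for which the following holds.*

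*Play the game of Section 2 from any of these histories, with either allocation and either tie rule. Let $T$ be a positive multiple of $P$. With probability at least*
$$\tfrac18-2Te^{-cN/q},$$

*(i) the first $T$ winning actions follow the cycle, so that each history occurs exactly $T/P$ times;*

*(ii) $|D[t]|\ge cN/\sqrt q$ for $3\le t<T$;*

*(iii) $\sigma_T\ge N/20$.*

*Under the preference rule, these statements hold for all such $T$ simultaneously with probability at least $\frac18-6P^2e^{-cN/q}$.*

*Proof.* Each candidate start satisfies the conclusions of Lemmas 1 and 3 together with probability at least $1/2$. Some realization of the matrices therefore works for at least half of the candidates, and hence for at least $q$ of them. Fix this realization, and define the RSS by Equation (5). For each of these starts $s$, Lemmas 2 and 3 give
$$f[t]\ge2x\quad\text{for all }t\ge3,\qquad\text{where }x=\frac\gamma{160\sqrt q}<\frac1{1000}.$$

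Let $D^*[t]$ be the demand that the agents would produce, using their coins for timestep $t$, if given the history $\mu_{s+t}$ and the scores in Equation (6). It equals $D[t]$ as long as all earlier winning actions have followed the cycle. These prescribed scores are not random, so $D^*[t]$ is a sum of $N$ independent $\pm1$ variables with mean $-Nb_{s+t}f[t]$. By Hoeffding's inequality, with probability at least $1-2Te^{-x^2N/2}$,

$$-b_{s+t}D^*[t]\ge N\big(f[t]-x\big)\ge Nx\qquad\text{for }3\le t<T.\tag{17}$$

Consider next the first three timesteps. The actions of a uniformly chosen RSS strategy at three distinct histories are independent fair signs. Indeed, odd products average to zero by anticorrelation, and pair products do so by orthogonality. For $\tau\le2$, reverse every agent's two recommendations at $\mu_{s+\tau}$. Up to renaming the agents, this preserves the distribution of the population restricted to these three histories. It reverses $D^*[\tau]$ and leaves the earlier demands unchanged. Each of the first three winning actions therefore follows the cycle with conditional probability exactly $1/2$.

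With probability at least $\frac18-2Te^{-x^2N/2}$, these three actions follow the cycle and Equation (17) holds. Induction on $t$ then gives $D[t]=D^*[t]$ for $t<T$. This proves (i) and (ii), for a small enough $c$.

The cycle contains each sign $P/2$ times per period. By Lemma 2 and Equation (17), each period thus has at least $P/2-B-3$ timesteps with $D\ge N/19$, and at least that many with $D\le-N/19$. For any real $y$,
$$(N/19-y)_+^2+(N/19+y)_+^2\ge2(N/19)^2 .$$
Taking $y$ to be the mean demand gives $\sigma_T^2\ge\big(1-2(B+3)/P\big)(N/19)^2$. This proves (iii) for large $m$.

Finally, under the preference rule $D^*[t]$ depends only on the allocation, the history and the signs of the score differences. At $t=nP+t'$ with $0\le t'<P$, each difference has the form $n\Delta+e(t')$, where $\Delta$ is an integer and $|e(t')|<2P$. Its sign is the same for all $n\ge2P$. Each later period therefore repeats the demands of period $n=2P$, and it suffices to take $T=3P^2$. ∎

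The two extreme choices of $q$ are of particular interest.

*Crowded games.* Take the largest permitted $q$, so that $q>cP/4$, and draw the initial history uniformly at random. If $N\ge P\ln(32T)$, the probability in the Theorem is at least $1/16$. The locked runs alone then give the lower bound in

$$\frac{c}{25600}\,N^2\ \le\ \mathbb E\,\sigma_T^2\ \le\ N^2 .\tag{18}$$

Thus the ensemble-averaged variance, maximized over Reduced Strategy Spaces, has order $N^2$ uniformly in $m\ge m_0$. It exceeds Equation (1) by a factor of order $2^m$.

*Dilute games.* Take $q=4$, a random allocation and the preference rule. For a sufficiently large absolute constant $C$, any $N\ge Cm$ gives permanent locking from the designated histories with probability at least $1/16$. A standard deviation of $N/20$ is therefore possible even when the agents are so few that, typically, no two hold the same or opposite strategies.

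## 5 Conclusion and Discussions

We have shown that pairwise orthogonality, a flat allocation and equal visits to all histories do not together imply any bound on the variance of smaller order than $N^2$. An improvement of Equation (1) into a theorem about real histories must use some further assumption.

The example also identifies the step which fails. Take the flat allocation with the preference rule, so that the crowd sizes are exactly those of Equation (3). By Equation (4), the Crowd-Anticrowd sum is at most $\sigma_{\rm CA}^2$ at every timestep. On a locked run, the time-average of $a_R^\mu a_{R'}^\mu$ is exactly zero for each uncorrelated pair. What fails is the factorization of the time-average of $a_R^\mu a_{R'}^\mu n_Rn_{R'}$. The terms which that step discards carry all but a fraction $O(2^{-m})$ of the mean-square demand.

Ties are abundant on these runs. They lower the Crowd-Anticrowd sum, as argued in Ref. [4], but this does not make Equation (1) an upper bound on the variance.

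Ref. [4] also discusses the tendency of disorder and noise to break up deterministic cycles. For $q=4$, our cycle survives random allocation and coin-tossing for a time exponential in $N$. By part (ii) of the Theorem, it also survives any disturbance of the demand or of the winning threshold which begins after the first three timesteps and stays below a small fixed multiple of $N$.

The result has clear limits. It is asymptotic, with very poor constants $c$ and $m_0$, so it does not conflict with the agreement between theory and simulation at small $m$. It concerns two strategies per agent and specially constructed spaces, and it does not describe the runs which fail to lock. We leave open the corresponding worst-case order for the Sylvester space with its usual labelling of histories.
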